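# Testing properties of quantum dynamics beyond subgroups: sharp sample complexity and the limits of parallel protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Chen, Zhu and Wang expressed the optimal type-II error for testing a unitary subgroup against Haar noise as a max-relative entropy, and showed that parallel protocols attain it. We extend their formula, to leading order in the number $n$ of queries, to every piecewise smooth set of unitaries and every alternative with a positive continuous density. We also evaluate it. At type-I error $\epsilon\in(0,1)$, the optimal error is asymptotic to $(1-\epsilon)Cn^{-m}$. Here $m$ is the codimension of the set, and $C$ is given by the largest sections of the quantum state space in its normal directions. Two rounds of parallel queries attain this value, and indefinite causal order cannot improve it. For a connected closed submanifold of the projective unitary group, one round suffices if and only if the submanifold is a coset of a subgroup. As an application, testing for a degenerate spectrum in dimension $d$ has optimal error asymptotic to $(1-\epsilon)d^2(d^2-1)/(2n^3)$, and parallel protocols need $\Omega(d)$ times as many queries.

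**Introduction.—** Deciding whether an unknown unitary has a given structure can take far fewer queries than reconstructing it. Chen et al. [1] treated this task as asymmetric hypothesis testing and solved small cases for real and diagonal qubit unitaries. Hayashi, Chen, Zhu and Wang [2] then considered any subgroup $G_0$ of a compact group $G$, with Haar measures $\mu_0$ and $\mu$. They proved

$$\beta_{\rm PAR}(\epsilon)=\beta_{\rm ICO}(\epsilon)=\bar\beta_{\rm ICO}(\epsilon)=(1-\epsilon)e^{-D_{\max}(\rho_{\mu_0}\|\rho_\mu)},\tag{1}$$

so parallel protocols match those with indefinite causal order (ICO). They wrote the right side in terms of branching multiplicities and evaluated it for three qubit subgroups. Cao et al. [3] recently constrained the probes that can be optimal, and obtained the order $n^{-d(d-1)}$ for diagonal unitaries in dimension $d$.

Other parallelization theorems also rely on a group with its uniform measure [4–6]. Bavaresco, Murao and Quintino [6] showed, by examples with two or three queries, that neither assumption can simply be dropped. However, many properties of dynamics do not define a subgroup. Evolutions under real Hamiltonians are symmetric matrices, and these are not closed under multiplication. Neither are the unitaries with a degenerate spectrum. Ref. [2] asks whether the optimality of parallel protocols depends in an essential way on group symmetry, and how the error can be evaluated in general dimension.

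In this paper we answer both questions in the limit of many queries. We remove the subgroup and Haar assumptions from the entropy formula in Eq. (1) and find its exact leading constant. We then show that, among connected closed submanifolds, parallel optimality characterizes cosets.

**Unitary property hypothesis testing.—** Let $G$ be a closed subgroup of ${\rm PU}(d)$ of dimension $L\ge1$. A compact group acting through a representation is covered by passing to its image. Let $\mathfrak g$ be the space of traceless Hermitian $X$ such that $e^{itX}\in G$ for all real $t$. The inner product $\langle X,Y\rangle={\rm Tr}\,XY$ defines a norm $|X|$, a geodesic distance on ${\rm PU}(d)$, and a volume ${\rm vol}$ on $G$. We write $E^{+r}$ for the closed $r$-neighbourhood of $E$ in $G$.

The null hypothesis is that the unknown unitary $U$ lies in a compact set $M\subset G$. We call $M$ *piecewise smooth of codimension $m\ge1$* if two conditions hold.

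1. A nonempty relatively open subset $M^\circ\subset M$ is a smooth embedded submanifold of dimension $k=L-m$, whose volume measure $\sigma$ is finite.
2. For each $\eta>0$, some compact $M_1\subset M^\circ$ satisfies $\limsup_{r\to0}r^{-m}\,{\rm vol}\big((M\setminus M_1)^{+r}\big)\le\eta$.

Every compact submanifold and every compact semialgebraic set of positive codimension qualifies. The alternative is $U\sim\nu$, where $d\nu=w\,d{\rm vol}$ is a probability measure and $w$ is continuous and positive.

An $n$-query strategy accepts the null hypothesis with probability

$$p_T(U)=\langle\!\langle U^{\otimes n}|T|U^{\otimes n}\rangle\!\rangle,$$

where $|\cdot\rangle\!\rangle$ denotes the Choi vector. Of the ICO conditions [6], we use only that $T\ge0$ and $p_T\le1$. For a class $\mathsf S$ of strategies, define

$$\beta_{\mathsf S}(\epsilon)=\inf_{T\in\mathsf S}\Big\{\int p_T\,d\nu:\ p_T\ge1-\epsilon\text{ on }M\Big\}.\tag{2}$$

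Besides PAR and ICO, we consider the class 2R. It consists of two rounds of parallel queries, with only classical information passed between them. The performance operator of a measure $\pi$ is $\rho_\pi=\int|U^{\otimes n}\rangle\!\rangle\langle\!\langle U^{\otimes n}|\,d\pi$, and $D_{\max}(P\|Q)=\min\{t:P\le e^tQ\}$.

Let $\Omega$ be the orthogonal projection of the set of density matrices onto $\mathfrak g$. It is a convex body with $0$ in its interior. For an $m$-dimensional subspace $N\subset\mathfrak g$, the largest section of $\Omega$ parallel to $N$ has volume

$$A(N)=\max_{\xi\in\mathfrak g}\ {\rm vol}_m\big(\Omega\cap(\xi+N)\big).$$

For $x\in M^\circ$, let $V_x$ be the space of $X$ such that $t\mapsto xe^{itX}$ is tangent to $M^\circ$ at $x$. Let $N_x=V_x^\perp\subset\mathfrak g$. We define a constant and a probability measure on $M$ by

$$C=(2\pi)^m\int_{M^\circ}\frac{w(x)}{A(N_x)}\,d\sigma(x),\qquad d\pi_*=\frac{(2\pi)^m\,w(x)}{C\,A(N_x)}\,d\sigma(x).\tag{3}$$

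The average-case error $\bar\beta_{\rm ICO}(\epsilon)$ is obtained by relaxing the constraint in Eq. (2) to $\int p_T\,d\pi_*\ge1-\epsilon$.

**Main Results.—** Throughout, $G$, $M$, $\nu$ and $\epsilon$ are fixed, and $\sim$ means that the ratio tends to one as $n\to\infty$.

**Theorem 1 (Optimal type-II error of unitary property testing).** *Let $M$ be piecewise smooth of codimension $m$, and let $0<\epsilon<1$. Then*

$$\beta_{\rm 2R}(\epsilon)\sim\beta_{\rm ICO}(\epsilon)\sim\bar\beta_{\rm ICO}(\epsilon)\sim(1-\epsilon)\sup_\pi e^{-D_{\max}(\rho_\pi\|\rho_\nu)}\sim\frac{(1-\epsilon)\,C}{n^m},\tag{4}$$

*where $\pi$ ranges over probability measures on $M$.*

The proof is in Section II of the Supplemental Material. We note four consequences.

*a. Sample complexity.* As $\delta\to0$, type-II error $\delta$ takes $(1+o(1))\,[(1-\epsilon)C/\delta]^{1/m}$ queries.

*b. Two rounds suffice.* The first round locates $U$ near a point $x\in M$. The second uses a purification of a mixture of states $\rho^{\otimes n'}$, with $\rho$ spread uniformly over a largest section parallel to $N_x$. To first order, motion along $M$ changes this probe only by a phase.

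*c. Average and worst case.* The measure $\pi_*$ is an asymptotically least favourable prior. In the setting of Eq. (1), it is the Haar measure $\mu_0$.

*d. Error tolerance.* The assumption $\epsilon>0$ is necessary in this generality. Since $p_T$ is real analytic, a test that accepts an arc of a circle subgroup with certainty accepts the whole circle. Yet for Haar noise, $C$ is proportional to the length of the arc. Thus the exact linear dependence on $\epsilon$ in Eq. (1) cannot hold for all $M$ at finite $n$.

We next determine when the second round is needed. Let $J\in\{1,2,\dots,\infty\}$ be the number of distinct spaces $N_x$ for $x\in M^\circ$.

**Theorem 2 (When parallel protocols are optimal).** *Under the assumptions of Theorem 1:*

*(a) If $J(1-\epsilon)<1$, then $\beta_{\rm PAR}(\epsilon)\sim(1-\epsilon)Cn^{-m}$.*

*(b) If $G={\rm PU}(d)$ and $J(1-\epsilon)>1$, then $\liminf_n n^m\beta_{\rm PAR}(\epsilon)>(1-\epsilon)C$.*

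*(c) If $G={\rm PU}(d)$ and $M=M^\circ$ is a connected compact submanifold without boundary, then $\beta_{\rm PAR}(\epsilon)\sim\beta_{\rm ICO}(\epsilon)$ if and only if $M$ is a coset of a closed subgroup.*

The two assumptions behind Eq. (1) therefore play different roles. Parallel optimality survives asymptotically without the Haar assumption, but in the setting of (c) it requires the group structure.

**Applications.—** The calculations for the following examples are in Section III of the Supplemental Material. In all of them $\nu$ is the Haar measure.

**Subgroup Testing.** For a subgroup, Eq. (1) transfers Theorem 1 to $\epsilon=0$. Every closed subgroup $G_0\subset G$ of codimension $m\ge1$, with Lie algebra $\mathfrak g_0$, satisfies

$$\beta_{\rm PAR}(0)\sim\frac{(2\pi)^m\,\sigma(G_0)}{{\rm vol}(G)\,A(\mathfrak g_0^\perp)}\;n^{-m}.\tag{5}$$

From now on let $G={\rm PU}(d)$.

- For a finite subgroup, $m=d^2-1$ and $C=|G_0|\,m!$. This includes the Weyl–Heisenberg and Clifford groups proposed for study in Ref. [2].
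- For real unitaries, $m=d(d+1)/2-1$ and $C=2^m\,m!$.
- For diagonal unitaries, $m=d(d-1)$, in agreement with Ref. [3].

At $d=2$, the first two items recover the leading terms $6/n^3$ and $8/n^2$ of the identity and T-symmetry formulas in Ref. [2].

**Symmetric-Unitary Testing.** The condition $U=U^{\mathsf T}$ describes evolution under a real Hamiltonian. The role of entanglement in certifying this form of time-reversal symmetry is studied in Ref. [7]. Here $m=d(d-1)/2$, and for a qubit

$$\beta_{\rm ICO}(\epsilon)\sim 2(1-\epsilon)/n.\tag{6}$$

The set is not a coset, so parallel protocols are asymptotically suboptimal for every $d\ge2$ and $\epsilon\in(0,1)$.

**Degeneracy Testing.** A unitary commutes with some non-abelian group of unitaries exactly when it has a repeated eigenvalue. For this property,

$$\beta_{\rm ICO}(\epsilon)\sim\frac{(1-\epsilon)\,d^2(d^2-1)}{2n^3},\qquad \liminf_{n\to\infty}\frac{\beta_{\rm PAR}(\epsilon)}{\beta_{\rm ICO}(\epsilon)}\ge\frac{(1-\epsilon)^{3/2}d^3}{48}.\tag{7}$$

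As $\delta\to0$, a parallel protocol therefore needs at least $\sqrt{1-\epsilon}\,d/4$ times as many queries as a two-round protocol.

**Concluding remarks.—** We have found the leading type-II error for every piecewise smooth property of a unitary, and shown that parallel optimality singles out cosets among connected closed submanifolds. These results are asymptotic at fixed dimension, whereas Eq. (1) is exact for every $n$ in its own setting. We have not determined the parallel constant when it exceeds $(1-\epsilon)C$, the borderline case $J(1-\epsilon)=1$, or the behaviour at $\epsilon=0$ for general algebraic sets.

---

# Supplemental Material

- Section I fixes notation and states the results we import.
- Sections II A and II B prove a sharp restriction inequality. Theorem 1 follows in Sections II C and II D, and Theorem 2 in Section II E.
- Section III treats the applications.

The kernel argument in Lemma S3 is the usual $TT^*$ method of restriction theory, as in Ref. [8]. When $G$ is a circle and $M$ is a point, the entropy term in Eq. (4) is a Christoffel function, whose asymptotics are classical [9]. Using a rough estimate to choose a locally optimal experiment is a standard device in quantum statistics [10].

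## I. Notations

We use two results from quantum information theory.

**Quantum de Finetti theorem [11].** A sequence of permutation-invariant states on $(\mathbb C^d)^{\otimes j}$, $j\ge1$, that is consistent under partial traces has the form $\int\rho^{\otimes j}dq(\rho)$ for one probability measure $q$.

**Unitary estimation [12].** For fixed $d$, a parallel $n$-query estimator $\hat U$ achieves $\sup_U\mathbb E[1-|{\rm Tr}\,U^\dagger\hat U|^2/d^2]=O(n^{-2})$. Equivalently, $\sup_U\mathbb E\,{\rm dist}(\hat U,U)^2=O(n^{-2})$.

We also justify the claim that a compact semialgebraic set $M$ of dimension $k<L$ is piecewise smooth. It is a smooth $k$-manifold outside a closed semialgebraic set $\Sigma$ of smaller dimension. By uniformization [13], $M$ is an analytic image of a compact manifold of dimension $k$. Hence it is $k$-rectifiable and has finite Hausdorff measure $\mathcal H^k$. A closed $k$-rectifiable subset of Euclidean space has Minkowski content equal to its $\mathcal H^k$ measure [14]. Apply this in finitely many charts to $M\cap\Sigma^{+t}$, whose measure tends to zero with $t$. This gives condition 2, with $M_1=\{x\in M:{\rm dist}(x,\Sigma)\ge t\}$.

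Let $\tilde G$ be the preimage of $G$ in ${\rm SU}(d)$, a finite cover locally isometric to $G$. Let $\mathcal P_n$ be the space of linear functions of $U^{\otimes n}$ on $\tilde G$, with values in a finite-dimensional Hilbert space. No estimate below depends on that space. Such functions can be written as

$$F(U)=B\,(U^{\otimes n}\otimes I)\,\psi.$$

The norm $\|F(U)\|$ is well defined on $G$, and we set $\|F\|_2^2=\int_G\|F\|^2d{\rm vol}$. Every $T\ge0$ gives $p_T=\|F\|^2$ for some $F\in\mathcal P_n$. For a parallel strategy, we may take $\|\psi\|=1$ and $\|B\|\le1$.

For a compactly supported complex measure $c$ on $\mathfrak g$, put

$$\hat c(\xi)=\int e^{i\langle\xi,X\rangle}c(dX),\qquad Q_n(c)=\int(e^{iX/n})^{\otimes n}c(dX),$$

$$R_n(c)F(x)=\int F(xe^{iX/n})\,c(dX)=B\,(x^{\otimes n}Q_n(c)\otimes I)\,\psi.$$

Functions in $C_c^\infty(\mathfrak g)$ are regarded as measures. The point mass $\delta_0$ gives $\hat c=1$ and $R_n(c)={\rm id}$. For $a\in C(\Omega)$, $c\in C_c^\infty(\mathfrak g)$ and $\dim N=m$, define

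$$\|a\|_N^2=\sup_\xi\int_{\Omega\cap(\xi+N)}|a|^2,\qquad \Lambda_c(N)=\sup_\xi\int_{\xi+N}|\hat c|^2.$$

Thus $\|1\|_N^2=A(N)$. The function $\Lambda_c$ is continuous in $N$ because $\hat c$ is a Schwartz function.

## II. Detailed proofs of the main results

### A. Classical limit and sections of the state space

**Lemma S1.** *Let $\omega_n$ be states on $(\mathbb C^d)^{\otimes n}$ for infinitely many $n$. There are a subsequence and a probability measure $q$ on $\Omega$ such that, for every $c$,*

$${\rm Tr}\,\omega_nQ_n(c)^\dagger Q_n(c)\to\int|\hat c|^2dq.\tag{S1}$$

*Moreover, the operator norm on $(\mathcal P_n,\|\cdot\|_2)$ satisfies*

$$\limsup_n\|R_n(c)\|\le\max_\Omega|\hat c|.\tag{S2}$$

*Proof.* Since $Q_n(c)$ commutes with permutations, we may symmetrize $\omega_n$. Pass to a subsequence on which every $j$-site marginal $\omega_n^{(j)}$ converges. By the de Finetti theorem, the limits are $\int\rho^{\otimes j}dq$.

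Write $e^{-iX/n}e^{iY/n}=I+H_n/n$, so that $H_n\to i(Y-X)$. Then

$${\rm Tr}\,\omega_n(I+H_n/n)^{\otimes n}=\sum_j\binom nj n^{-j}\,{\rm Tr}\,\omega_n^{(j)}H_n^{\otimes j}\longrightarrow\int e^{i{\rm Tr}\rho(Y-X)}dq(\rho),$$

because the $j$th term is bounded by $\|H_n\|^j/j!$. The left side has modulus at most one. Integrating against $\bar c(dX)c(dY)$ and projecting $q$ to $\Omega$ gives (S1).

Choosing $\omega_n$ to attain $\|Q_n(c)\|$ shows that $\limsup\|Q_n(c)\|\le\max_\Omega|\hat c|$. Right translation on $\mathcal P_n$ is a unitary representation of $\tilde G$, and it is a quotient of a multiple of $U^{\otimes n}$. It is therefore unitarily equivalent to a subrepresentation of that multiple. Hence $\|R_n(c)\|\le\|Q_n(c)\|$. ∎

**Lemma S2.** *(a) For $a\in C(\Omega)$ and $\eta>0$, some $c\in C_c^\infty(\mathfrak g)$ satisfies $|\hat c-a|\le\eta$ on $\Omega$ and $\Lambda_c(N)\le(1+\eta)\|a\|_N^2$ for all $N$. The function $N\mapsto\|a\|_N$ is continuous.*

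*(b) There is a Borel choice of a maximal section $S_N$ parallel to $N$. We denote its uniform probability measure by $u_N$.*

*(c) If $G={\rm PU}(d)$, the maximal section is unique. For real $\varphi\in C(\Omega)$ and $s\downarrow0$,*

$$\|1-s\varphi\|_N\le\sqrt{A(N)}\,\Big(1-s\int\varphi\,du_N+o(s)\Big).\tag{S3}$$

*Proof.* (a) Let $a_\tau(\xi)=a(\xi/(1+\tau))$ on $(1+\tau)\Omega$, and let $a_\tau=0$ elsewhere. Then

$$\sup_\xi\int_{\xi+N}|a_\tau|^2=(1+\tau)^m\|a\|_N^2.$$

Convolve $a_\tau$ with a probability density whose Fourier transform is in $C_c^\infty$. The result is $\hat c$ for some $c\in C_c^\infty$. By Jensen's inequality, convolution does not increase the displayed supremum. Since $\Omega$ lies in the interior of $(1+\tau)\Omega$, both bounds hold if we take $\tau$ small and then concentrate the density near zero.

These bounds give

$$\|a\|_N-\eta\sqrt{A(N)}\le\sqrt{\Lambda_c(N)}\le\sqrt{1+\eta}\,\|a\|_N.$$

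As $A$ is bounded, $\|a\|_N$ is a uniform limit of continuous functions of $N$.

(b) Suppose that $N_j\to N$, and that sections $S_j$ parallel to $N_j$ have volumes tending to $A(N)$. By Blaschke's selection theorem, a subsequence converges in the Hausdorff metric. Its limit is a compact convex subset of a section parallel to $N$ and has volume $A(N)>0$. It is therefore a maximal section, and the uniform measures converge weakly as well. Thus maximal sections exist, and the pairs $(N,S)$ with $S$ maximal form a compact set. Such a set admits a Borel selection.

(c) Here $\Omega$ is a translate of the set of density matrices, and we identify the two. Suppose that $S\ne S'$ are maximal. The set $(S+S')/2$ lies in a parallel section, so equality holds in the Brunn–Minkowski inequality. Hence $S'=S+2Y$ for some Hermitian $Y\ne0$.

Each $\rho\in S+Y$ satisfies $\rho\pm Y\ge0$. Consequently,

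$$\begin{pmatrix}\rho&Y\\Y&I\end{pmatrix}\ge\begin{pmatrix}\rho&Y\\Y&\rho\end{pmatrix}\ge0,$$

and the Schur complement gives $\rho\ge Y^2$. Put $\tau={\rm Tr}\,Y^2>0$. We have $\tau<1$ because $S$ contains more than one point. The states $(\rho-Y^2)/(1-\tau)$, for $\rho\in S+Y$, lie in one section parallel to $N$. They fill volume $A(N)/(1-\tau)^m>A(N)$, a contradiction.

To prove (S3), choose sections $S_s$ with $\int_{S_s}(1-s\varphi)^2\ge\|1-s\varphi\|_N^2-s^2$. Their volumes tend to $A(N)$. Uniqueness and the argument for (b) give $\int_{S_s}\varphi\to A(N)\int\varphi\,du_N$. Expanding the square and using ${\rm vol}_m(S_s)\le A(N)$ completes the proof. ∎

### B. A sharp restriction inequality

**Lemma S3.** *Let $c\in C_c^\infty(\mathfrak g)$ be supported in $|X|\le R$. Given $x_0\in M^\circ$ and $\eta>0$, there is a neighbourhood $O$ of $x_0$ in $M^\circ$ with the following property. For all large $n$, all compact $E\subset O$ and all $F\in\mathcal P_n$,*

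$$\int_E\|R_n(c)F\|^2d\sigma\le\big(\Lambda_c(N_{x_0})+\eta\big)\Big(\frac n{2\pi}\Big)^m\int_{E^{+R/n}}\|F\|^2d{\rm vol}.$$

*Proof.* Lift a small ball around $x_0$ to $\tilde G$. The integral defining $R_n(c)$ gives an operator $\mathcal K:L^2({\rm vol})\to L^2(O,\sigma)$. Its kernel is $\mathcal K(x,xe^{iX})=n^Lc(nX)/j(X)$, where $j(X)=1+O(|X|^2)$ is the Jacobian of the exponential map. We estimate $\|\mathcal K\|^2=\|\mathcal K\mathcal K^*\|$.

The kernel of $\mathcal K\mathcal K^*$ vanishes when ${\rm dist}(x,x')>2R/n$. If $x=x'e^{iY/n}$ with $Y$ bounded, then $xe^{iX/n}=x'e^{i(X+Y)/n+O(n^{-2})}$. The kernel at $(x,x')$ is therefore

$$n^L\big[\Gamma(Y)+O(1/n)\big],\qquad\Gamma(Y)=\int c(X)\overline{c(X+Y)}\,dX.$$

Parametrize $O$ by $x(t)=x_0e^{it+O(|t|^2)}$, with $t\in V_{x_0}$ and $|t|<b$. Then $d\sigma=(1+O(b))\,dt$ and $Y=n(t-t')+O(bn|t-t'|)$. Identify $L^2(O,\sigma)$ isometrically with $L^2(|t|<b)$. For small $b$, the resulting kernel differs from $n^L\Gamma(n(t-t'))$ by

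$$O\big((b+1/n)\,n^L\big)\,\mathbf 1\{|t-t'|\le3R/n\}.$$

By the Schur test, this difference has operator norm $O((b+1/n)n^m)$.

Plancherel's theorem gives $\Gamma(Y)=(2\pi)^{-L}\int|\hat c(\xi)|^2e^{i\langle\xi,Y\rangle}d\xi$. Hence, for $\xi\in V_{x_0}$,

$$\int_{V_{x_0}}\Gamma(t)e^{-i\langle\xi,t\rangle}dt=(2\pi)^{-m}\int_{\xi+N_{x_0}}|\hat c|^2.$$

Convolution with $n^L\Gamma(n\,\cdot)$ on $V_{x_0}$ thus has norm $(n/2\pi)^m\Lambda_c(N_{x_0})$. Take $b$ small, and apply the resulting bound on $\mathcal K$ to each component of $F\mathbf 1_{E^{+R/n}}$. ∎

**Proposition S4.** *Let $F_n\in\mathcal P_n$. Suppose that, along a subsequence, the measures*

$$d\kappa_n=(n/2\pi)^m\|F_n\|^2\,d{\rm vol}$$

*converge weakly to a finite measure $\kappa$ on $G$. Then, along this subsequence, every compactly supported complex measure $c$ and every nonnegative $h\in C_c(M^\circ)$ satisfy*

$$\limsup_n\int h\,\|R_n(c)F_n\|^2d\sigma\le\int_{M^\circ}h(x)\,\|\hat c\|_{N_x}^2\,d\kappa(x).\tag{S4}$$

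*Proof.* First let $c'\in C_c^\infty$. For compact $E$, weak convergence gives $\limsup\kappa_n(E^{+R/n})\le\kappa(E)$. If $h$ is supported in a neighbourhood from Lemma S3, apply that lemma to $E=\{h\ge s\}$. Then integrate over $s>0$, using the reverse Fatou lemma. A partition of unity and the continuity of $\Lambda_{c'}$ now give, for every $h$,

$$\limsup_n\int h\,\|R_n(c')F_n\|^2d\sigma\le\int_{M^\circ}h\,\Lambda_{c'}(N_x)\,d\kappa.\tag{S5}$$

Next choose $c_0\in C_c^\infty$ with $|\hat c_0-1|\le1/4$ on $\Omega$. By (S2), $\|R_n(c_0)-{\rm id}\|\le1/2$ for large $n$. Every $F\in\mathcal P_n$ then equals $R_n(c_0)F'$ for some $F'\in\mathcal P_n$ with $\|F'\|_2\le2\|F\|_2$. Cover the support of $h$ by finitely many neighbourhoods from Lemma S3. This yields a constant $K_h$ such that

$$\int h\,\|F\|^2d\sigma\le K_h\,n^m\|F\|_2^2\qquad(F\in\mathcal P_n,\ n\text{ large}).\tag{S6}$$

Finally, apply Lemma S2(a) to $a=\hat c|_\Omega$, obtaining $c'$. By (S2), $\|R_n(c-c')F_n\|_2\le2\eta\|F_n\|_2$ for large $n$. Since $n^m\|F_n\|_2^2$ is bounded, (S6) shows that $R_n(c-c')F_n$ has norm $O(\eta)$ in $L^2(h\,d\sigma)$. Combine this with (S5) and $\Lambda_{c'}(N)\le(1+\eta)\|\hat c\|_N^2$, and let $\eta\to0$. ∎

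### C. Proof of Theorem 1: lower bound

Fix a nonzero $\chi\in C_c(M^\circ)$ with $0\le\chi\le1$. We claim that, uniformly over $T\ge0$,

$$\int\chi\,p_T\,d\pi_*\le(1+o(1))\,\frac{n^m}{C}\int p_T\,d\nu.\tag{S7}$$

It suffices to treat an arbitrary sequence $p_n=\|F_n\|^2$ normalized by $n^m\int p_n\,d\nu=1$. Since $\min w>0$, the measures $\kappa_n$ have bounded mass. Every subsequence thus has a further subsequence with a weak limit $\kappa$, and $(2\pi)^m\int w\,d\kappa=1$. Apply (S4) with $c=\delta_0$ and $h=\chi\,d\pi_*/d\sigma$. This gives

$$\limsup_n\int\chi\,p_n\,d\pi_*\le\frac{(2\pi)^m}{C}\int_{M^\circ}\chi w\,d\kappa\le\frac1C,$$

which proves (S7).

Put $z=\int\chi\,d\pi_*$. A test feasible for $\bar\beta_{\rm ICO}(\epsilon)$ has $p_T\le1$, so $\int\chi p_T\,d\pi_*\ge z-\epsilon$. Therefore

$$\liminf_n n^m\bar\beta_{\rm ICO}(\epsilon)\ge(z-\epsilon)C.$$

Since (S7) holds for all $T\ge0$, it is also an operator inequality. For $d\pi=\chi\,d\pi_*/z$, it gives

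$$\liminf_n n^me^{-D_{\max}(\rho_\pi\|\rho_\nu)}\ge zC.$$

We may take $z$ arbitrarily close to one.

We have $\bar\beta_{\rm ICO}\le\beta_{\rm ICO}\le\beta_{\rm 2R}$. Also, a test feasible in Eq. (2) satisfies

$$1-\epsilon\le{\rm Tr}\,T\rho_\pi\le e^{D_{\max}(\rho_\pi\|\rho_\nu)}\,{\rm Tr}\,T\rho_\nu$$

for every probability measure $\pi$ on $M$. So the entropy term in Eq. (4) is at most $\beta_{\rm 2R}(\epsilon)$. It remains to prove

$$\limsup_n n^m\beta_{\rm 2R}(\epsilon)\le(1-\epsilon)C.\tag{S8}$$

### D. Proof of (S8): two-round scheme

*The estimator.* Fix $j=L(L+5)+1$. There are a constant $K$ and a parallel $n_1$-query estimator $\hat U\in G$ such that

$$\Pr[{\rm dist}(\hat U,U)>t]\le K(n_1t)^{-j}\qquad(U\in G,\ t>0).\tag{S9}$$

To construct it, run $j$ independent copies of Kahn's estimator, with $\lfloor n_1/j\rfloor$ queries each. Select the estimate that is the centre of the smallest ball containing a strict majority of the estimates. If a strict majority lie within $t$ of $U$, the selected estimate lies within $3t$. By Markov's inequality and a union bound, this fails with probability $O((n_1t)^{-j})$. Moving to a nearest point of $G$ at most doubles the error.

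Finally, apply this procedure to $WU$ for a Haar-random $W\in G$, and multiply the output by $W^{-1}$. This preserves (S9) and makes the law of $U^{-1}\hat U$ independent of $U$. Thus $\hat U$ is Haar distributed when $U$ is, and every Borel set $E$ satisfies

$$\Pr_{U\sim\nu}[\hat U\in E]\le(\max w)\,{\rm vol}(E).\tag{S10}$$

*The protocol.* Fix $0<\gamma<\epsilon$ and set

$$n_1=\lfloor\gamma n\rfloor,\quad n_2=n-n_1,\quad\alpha=\frac1{m+5},\quad r=n^{-1+\alpha},\quad\ell=n^{-1+2\alpha}.$$

Choose $t_0$ so that the bound in (S9) is at most $\gamma$ at $t=t_0/n$, for large $n$. Then choose a compact $M_1\subset M^\circ$ such that $Z=M\setminus M_1$ satisfies

$$(\max w)\,{\rm vol}(Z^{+t_0/n})\le\gamma n^{-m}$$

for large $n$. Let $\rho(\xi)$ be a Borel choice of a density matrix that projects to $\xi\in\Omega$. Let $\psi_N$ be a purification of $\int\rho(\xi)^{\otimes n_2}du_N(\xi)$. The test has three steps.

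1. Compute $\hat U$ with $n_1$ queries.
2. If $\hat U\in Z^{+t_0/n}$, accept. Otherwise, if $\hat U\notin M_1^{+r}$, reject.
3. In the remaining case, draw $x$ from the normalized restriction of $\sigma$ to the ball of radius $\ell$ around $\hat U$. Apply $U^{\otimes n_2}$ to $\psi_{N_x}$. Accept if the projection onto $(x^{\otimes n_2}\otimes I)\psi_{N_x}$ succeeds.

For large $n$, the point $x$ lies in a fixed compact neighbourhood $M_2$ of $M_1$ in $M^\circ$. The estimates below are uniform on $M_2$.

*The acceptance amplitude.* Suppose that ${\rm dist}(\hat U,U)\le r$. By (S9), this fails with probability $O(n^{-\alpha j})=o(n^{-m})$. In step 3, we can then write $U=xe^{iX}$ with $|X|\le\ell+r$. Decompose $X=t+y$, where $t\in V_x$ and $y\in N_x$.

The numbers ${\rm Tr}\,\rho(\xi)e^{iX}$ and $e^{i\langle\xi,X\rangle}$ lie in the unit disc and differ by $O(\ell^2)$. Their $n_2$th powers thus differ by $O(n\ell^2)$. Also, $\langle\xi,t\rangle$ is constant on $S_{N_x}$. The acceptance amplitude therefore has modulus

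$$\Big|\int\big({\rm Tr}\,\rho(\xi)e^{iX}\big)^{n_2}du_{N_x}(\xi)\Big|=|\hat u_{N_x}(n_2y)|+O(n\ell^2).\tag{S11}$$

*Type-I error.* If $U\in Z$, step 2 accepts with probability at least $1-\gamma$. Suppose that $U\in M_1$ and ${\rm dist}(\hat U,U)\le r$. Then step 2 does not reject. In step 3, smoothness of $M^\circ$ gives $y=O(\ell^2)$, so (S11) equals $1-O(n\ell^2)=1-o(1)$. Hence, for large $n$, every $U\in M$ is accepted with probability at least $1-\gamma$.

*Type-II error.* By (S10), step 2 contributes at most $\gamma n^{-m}$. Let $v_k$ be the volume of the unit $k$-ball, with $v_0=1$. Since $r=o(\ell)$, the ball in step 3 has $\sigma$-measure $(1+o(1))v_k\ell^k$. On the event ${\rm dist}(\hat U,U)\le r$, the density of $x$ is therefore at most

$$\frac{1+o(1)}{v_k\ell^k}\,\mathbf 1\{x\in M_2,\ {\rm dist}(x,U)\le\ell+r\}.$$

Interchange the integrals over $U$ and $x$, and substitute $U=xe^{i(t+y)}$. Then $d\nu(U)=(1+o(1))w(x)\,dt\,dy$. The integral over $|t|\le\ell+r$ cancels $v_k\ell^k$ up to a factor $1+o(1)$. So step 3 contributes at most

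$$o(n^{-m})+(1+o(1))\int_{M_2}w(x)\int_{|y|\le2\ell}\big(|\hat u_{N_x}(n_2y)|+O(n\ell^2)\big)^2dy\,d\sigma(x).$$

By Plancherel's theorem,

$$\int_N|\hat u_N(n_2y)|^2dy=\frac{(2\pi)^m}{n_2^m\,A(N)}.$$

The error term has squared $L^2(dy)$ norm $O(n^2\ell^{m+4})$. This is $o(n^{-m})$ because $\alpha(m+4)<1$. The total type-II error is thus at most

$$\big[C(1-\gamma)^{-m}+\gamma+o(1)\big]\,n^{-m}.$$

Now retain each acceptance only with probability $(1-\epsilon)/(1-\gamma)$. The resulting test is feasible in Eq. (2). Letting $\gamma\to0$ proves (S8), and hence Theorem 1. ∎

### E. Proof of Theorem 2

**(a)** Before making any query, choose $N$ uniformly from the $J$ normal spaces. Apply $U^{\otimes n_2}$ to $\psi_N$ in parallel with step 1. Retain an acceptance in step 2 with probability $1/J$, and reject in step 3 unless $N_x=N$. Everything that depends on $\hat U$ is now part of the final measurement, so the strategy is parallel.

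For every $U$, its acceptance probability is $1/J$ times that of steps 1–3. For small $\gamma$, we have $J(1-\epsilon)/(1-\gamma)\le1$. Retaining acceptances with this probability reproduces the errors found in Section II D.

**(b)** Let $C'=\liminf_n n^m\beta_{\rm PAR}(\epsilon)$, which we may assume is finite. Choose feasible parallel strategies $F_n(U)=B_n(U^{\otimes n}\otimes I)\psi_n$ that attain $C'$ along a subsequence. Pass to a further subsequence on which $\kappa_n\to\kappa$ and (S1) holds for the reduced states of $\psi_n$. Let $\theta$ be the density, with respect to $\sigma$, of the absolutely continuous part of $\kappa|_{M^\circ}$. Then

$$C'=(2\pi)^m\int w\,d\kappa\ge(2\pi)^m\int w\,\theta\,d\sigma.\tag{S12}$$

Because $\|B_n\|\le1$, Eq. (S1) gives

$$\|R_n(c)F_n(x)\|\le\|(Q_n(c)\otimes I)\psi_n\|\to\|\hat c\|_{L^2(q)}.$$

This is where parallelism enters: the same measure $q$ serves for every $x$.

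Write $F_n=R_n(c)F_n+R_n(\delta_0-c)F_n$, and recall that $\|F_n\|^2\ge1-\epsilon$ on $M$. The triangle inequality in $L^2(h\,d\sigma)$ and (S4) give

$$\big(\sqrt{1-\epsilon}-\|\hat c\|_{L^2(q)}\big)_+^2\int h\,d\sigma\le\int_{M^\circ}h\,\|1-\hat c\|_{N_x}^2\,d\kappa.$$

Since $h$ is arbitrary, this is an inequality of measures, and we may compare their absolutely continuous parts. By Lemma S2(a), countably many functions $\hat c$ are dense in $C(\Omega)$. Hence, for $\sigma$-almost every $x$,

$$\sqrt{1-\epsilon}\le\|\varphi\|_{L^2(q)}+\sqrt{\theta(x)}\,\|1-\varphi\|_{N_x}\qquad\text{for all }\varphi\in C(\Omega).\tag{S13}$$

Taking $\varphi=0$ gives $\theta(x)\ge(1-\epsilon)/A(N_x)$. Suppose that $C'\le(1-\epsilon)C$. Then (S12) forces $\theta(x)=(1-\epsilon)/A(N_x)$ almost everywhere. For real $\varphi$, apply (S13) to $s\varphi$, use (S3), and let $s\downarrow0$. For almost every $x$, we obtain

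$$\sqrt{1-\epsilon}\int\varphi\,du_{N_x}\le\|\varphi\|_{L^2(q)}.\tag{S14}$$

By approximation in $L^2(q+u_{N_x})$, this extends to indicators of Borel sets.

Let $N_1,\dots,N_b$ be distinct normal spaces at points where (S14) holds. The sets

$$E_i=S_{N_i}\setminus\bigcup_{l\ne i}S_{N_l}$$

are disjoint. Two sections with different directions intersect in dimension less than $m$, so $u_{N_i}(E_i)=1$. Eq. (S14) gives $q(E_i)\ge1-\epsilon$, and therefore $b(1-\epsilon)\le1$.

Thus $N_x$ takes at most $1/(1-\epsilon)$ values on a dense subset of $M^\circ$. By continuity, it takes no other values. This contradicts $J(1-\epsilon)>1$.

**(c)** A coset has constant $V_x$, so $J=1$ and (a) applies.

Conversely, suppose that parallel protocols are asymptotically optimal. By (b), $J$ is finite. Since $M$ is connected, $V_x$ equals a fixed space $V$. The left-invariant vector fields given by $iV$ are tangent to $M$, and so are their brackets. Hence $iV$ is a Lie subalgebra. Let $H$ be the connected subgroup that it generates.

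As $M$ is compact and has no boundary, the flows of these fields preserve $M$. Their orbits $xH$ are open in $M$, so connectedness gives $M=xH$. Finally, $H=x^{-1}M$ is closed. ∎

## III. Applications via case study

### A. Application: subgroup test

For a subgroup, $N_x=\mathfrak g_0^\perp$ and $w=1/{\rm vol}(G)$. Eq. (1) gives $\beta_{\rm PAR}(0)=\beta_{\rm ICO}(\epsilon)/(1-\epsilon)$, so Theorem 1 implies Eq. (5).

Let $G={\rm PU}(d)$. For the trivial subgroup, Ref. [2] gives $1/\beta_{\rm PAR}(0)=\sum_\lambda d_\lambda^2$, summed over the irreducible representations in $U^{\otimes n}$. This sum equals $\binom{n+d^2-1}{n}$, so $C=(d^2-1)!$. For a finite subgroup, $\sigma$ is counting measure, and Eq. (3) multiplies this constant by $|G_0|$.

For real unitaries, $N$ consists of the real symmetric traceless matrices. A section is the set of states with a prescribed imaginary part. By Lemma S2(c), the maximal section is invariant under complex conjugation, so it is the set of real states. The Hilbert–Schmidt volumes are [15]

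$$A=\frac{\sqrt d\,(2\pi)^{d(d-1)/4}}{m!}\prod_{j=1}^d\Gamma\Big(\frac{j+1}2\Big),$$

$${\rm vol}\,{\rm U}(d)=\frac{(2\pi)^{d(d+1)/2}}{\prod_{j=1}^d\Gamma(j)},\qquad{\rm vol}\,{\rm O}(d)=2^{d(d-1)/4}\prod_{j=1}^d\frac{2\pi^{j/2}}{\Gamma(j/2)}.$$

Dividing out the scalar matrices gives ${\rm vol}(G)={\rm vol}\,{\rm U}(d)/(2\pi\sqrt d)$ and $\sigma(G_0)={\rm vol}\,{\rm O}(d)/2$. The duplication formula $\Gamma(\frac j2)\Gamma(\frac{j+1}2)=2^{1-j}\sqrt\pi\,\Gamma(j)$ then yields ${\rm vol}(G)A/\sigma(G_0)=\pi^m/m!$. Hence $C=2^m\,m!$.

### B. Application: symmetric-unitary test

The set $M=\{W^{\mathsf T}W:W\in{\rm PU}(d)\}$ is an orbit of a compact connected group, and so is a connected compact submanifold. At the identity, $V_I$ consists of the real symmetric traceless matrices. Thus $m=d(d-1)/2$. Since $iV_I$ is not a Lie algebra, $M$ is not a coset, and Theorem 2(c) applies.

For $d=2$, $G$ is a 3-sphere of radius $\sqrt2$ with antipodal points identified, and $M$ is the image of a great 2-sphere. Therefore ${\rm vol}(G)=2\sqrt2\pi^2$ and $\sigma(M)=4\pi$. The body $\Omega$ is a ball of diameter $\sqrt2$, so $A=\sqrt2$. Eq. (3) gives $C=2$, which proves Eq. (6).

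### C. Application: degeneracy test

The set $M$ of unitaries with a repeated eigenvalue is compact and semialgebraic. Let $M^\circ$ consist of those with one double eigenvalue and all other eigenvalues simple. The remainder has smaller dimension.

At $x\in M^\circ$, conjugation supplies the tangent directions orthogonal to the commutant of $x$. Shifting the eigenphases supplies the centre of the commutant. Hence $N_x$ consists of the traceless Hermitian operators on the double eigenspace, and $m=3$.

Compression to this eigenspace maps any section isometrically into the positive $2\times2$ matrices of a fixed trace at most one. The maximal section is therefore a Bloch ball of radius $1/\sqrt2$, and $A=\sqrt2\pi/3$ for every $x$.

*The optimal constant.* For $y\in N_x$, passing from $x$ to $xe^{iy}$ splits the double eigenphase symmetrically, with gap $\sqrt2|y|$. Let $M_1\subset M^\circ$ be compact and invariant under conjugation. As $g\to0$, the unitaries obtained from $M_1$ by opening a gap of at most $g$ have Haar probability

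$$A\,g^3\,\sigma(M_1)/{\rm vol}(G)+o(g^3).$$

Compute the same probability by Weyl's integration formula, and let $M_1$ increase to $M^\circ$. This identifies $A\,\sigma(M^\circ)/{\rm vol}(G)$ with the coefficient of $g^3$ in the expected number of pairs of eigenphases within distance $g$. By the two-point function of Haar eigenphases, this expectation is

$$2\pi\int_0^g\frac1{(2\pi)^2}\Big[d^2-\frac{\sin^2(dt/2)}{\sin^2(t/2)}\Big]\,{\rm d}t=\frac{d^2(d^2-1)}{72\pi}\,g^3+O(g^5).$$

Consequently,

$$C=\frac{(2\pi)^3}{A^2}\cdot\frac{d^2(d^2-1)}{72\pi}=\frac{d^2(d^2-1)}2.$$

*The parallel bound.* Take $C'$, $q$ and $\theta$ as in Section II E. Let $P_x$ be the orthogonal projection onto $N_x$, and put $s_x^2=\int|P_x\xi|^2dq(\xi)$. The function $\varphi(\xi)=\min\{1,|P_x\xi|/R\}$ satisfies

$$\|\varphi\|_{L^2(q)}\le\frac{s_x}R,\qquad\|1-\varphi\|_{N_x}^2\le4\pi R^3\int_0^1t^2(1-t)^2\,{\rm d}t=\frac{2\pi R^3}{15}.$$

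Substitute this function in (S13), and let $R$ decrease to $2s_x/\sqrt{1-\epsilon}$. For almost every $x$, we get

$$\theta(x)\ge\frac{15\,(1-\epsilon)^{5/2}}{64\pi\,s_x^3}.$$

Write $\mathbb E$ for the average over normalized $\sigma$. This measure is invariant under conjugation, and the adjoint representation is irreducible. Hence $\mathbb E P_x=\frac3{d^2-1}\,{\rm id}$. Since $|\xi|^2\le1-1/d$ on $\Omega$, it follows that $\mathbb Es_x^2\le3/d^2$. Eq. (S12) and Jensen's inequality now give

$$\frac{C'}{(1-\epsilon)C}\ge\frac{A\,\mathbb E\theta}{1-\epsilon}\ge\frac{5\sqrt2}{64\cdot3^{3/2}}(1-\epsilon)^{3/2}d^3\ge\frac{(1-\epsilon)^{3/2}d^3}{48}.$$

This proves Eq. (7).
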